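# Maximum entropy approximations of large balanced Integrate-and-Fire networks over a finite time window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical discrete-time leaky Integrate-and-Fire neurons with Gaussian noise. They are coupled by Gaussian weights of size $N^{-1/2}$ with zero row sums, start from independent states, and are observed for a fixed number of time steps. For every leak rate and all positive noise and coupling strengths, we prove that, as $N\to\infty$, the maximum entropy model reproducing all $k$-neuron marginals has a Kullback–Leibler error per neuron between $ce^{-C\sqrt k}$ and $Ce^{-c\sqrt k}$. Hence every fixed order misses an extensive amount of information, and an error $\varepsilon$ per neuron is reached at order $\Theta(\log^2(1/\varepsilon))$. The upper bound comes from a variational problem for one neuron. Its value is the exact limit when the marginals are imposed up to a small tolerance and either $k$ is large, or $k=2$ and the coupling is weak. For $k=2$ it is given by the classical reconstruction bound on the information that a spike train carries about its input.

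## 1 Introduction

A population of neurons can emit far more raster plots than any experiment can sample. A common remedy is to measure a few correlations and to select, following Jaynes [1], the distribution of largest entropy that reproduces them. Pairwise models of this kind describe small groups of retinal cells well [2], and they have been extended to spatio-temporal patterns [3, 4]. Constraining groups of $1,2,3,\dots$ neurons gives a hierarchy of models [5, 6]. How far up this hierarchy must one go in a large network?

Cessac [7] proposed to examine such statistical models in a network whose dynamics is known. For a fixed number of noisy Integrate-and-Fire neurons, he described Jaynes models as approximations of a Gibbs potential, measured their quality by the Kullback–Leibler divergence, and estimated the cost of truncating the memory. He also pointed out that exponentially many monomials remain after this truncation, and that some may matter less than others. The cost of discarding those of high order was left undetermined.

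Roudi, Nirenberg and Latham [8] computed the error of the pairwise model when the expected number of spikes per time bin in the whole population is small. They showed that this regime does not predict what happens at large $N$. Beyond it, there are results for homogeneous populations with common input [9] and simulations of random spin systems with about twenty units [10]. Moments of bounded order are also known to suffice for learning Ising models of bounded $\ell^1$ width [11]. In a balanced network the $\ell^1$ norm of the weights onto a neuron grows like $\sqrt N$. We know of no earlier estimate of the error of the hierarchy for such a network.

In this paper we treat the dynamics of [7] with balanced Gaussian weights, over a fixed time window, as $N\to\infty$. The stimulus may depend on time. Let $d_k$ be the error of the model that reproduces the joint law of the spike trains of every $k$ neurons. We obtain three results.

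- For all parameters and each $k\ge2$, with probability tending to one, $ce^{-C\sqrt k}\le d_k/N\le Ce^{-c\sqrt k}$ (Theorem 1). The constants depend on the parameters, including the length of the window.
- If the constraints are imposed up to a small tolerance, the error per neuron converges to the value $\Delta_k$ of a single-neuron problem. This is proved for large $k$, and for $k=2$ at weak coupling (Theorem 2).
- At any coupling, the pairwise model captures asymptotically at least as much information per neuron as the reconstruction bound of [12] assigns to a spike train about its synaptic input. When the leak rate $\gamma$ is zero, this is at least a universal fraction of the multi-information, and the fraction tends to one for sparse firing (Corollaries 1 and 2).

Several tools come from elsewhere. Averaging over Gaussian weights is the usual route to mean-field equations [13, 14, 15], and it has been used to compute entropy rates [16]. Our lower bound uses planting and second moments, as in random constraint satisfaction [17, 18]. Hiding a non-Gaussian direction by matching its moments is an idea from [19]. The exponent $\sqrt k$ goes back to Hille's theory of Hermite series [20]. The main new step is to compare the planted second moment with two independent trials of the true network. This removes any weak-coupling condition from Theorem 1, and it is accurate enough to handle exact constraints.

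Section 2 defines the network and the statistical models. Section 3 studies the single-neuron problem. Section 4 transfers it to the network and contains the two theorems. Section 5 draws the consequences for pairwise models.

## 2 Definitions and preliminary results

### 2.1 Model definition

**2.1.1 Dynamics.** Fix an integer $T\ge1$, a leak rate $\gamma\in[0,1)$, a threshold $\theta>0$, a noise amplitude $\sigma>0$, a coupling strength $g>0$, and real currents $I(-1),\dots,I(T-1)$. We call these *the parameters*. For $1\le i\le N$, set $V_i(0)=I(-1)+\sigma B_i(-1)$ and, for $0\le t<T$,
$$V_i(t+1)=\gamma V_i(t)(1-\omega_i(t))+\sum_jW_{ij}\omega_j(t)+I(t)+\sigma B_i(t).\tag{1}$$
Here $\omega_i(t)=\mathbf 1\{V_i(t)\ge\theta\}$, and the $B_i(t)$ are independent standard Gaussians.

**2.1.2 Synaptic weights.** With further independent standard Gaussians $G_{ij}$, let
$$W_{ij}=\frac g{\sqrt N}\Big(G_{ij}-\frac1N\sum_lG_{il}\Big).$$
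Excitation and inhibition are thus balanced on each neuron, as in [21]. The weights are drawn once, and all statistical models are fitted to that particular network. The symbol $\mathbb E$ denotes expectation over $W$, and "w.h.p." means with probability tending to one over $W$.

We write $S$ for entropy, $D(\cdot\|\cdot)$ for relative entropy, and $\lambda(f)$ for $\int f\,d\lambda$. The standard Gaussian measure on $\mathbb R^T$ is $\varphi$, and $\Phi$ is the normal distribution function. Positive constants $c,C$ never depend on $N$.

**2.1.3 Raster plots.** The spike train of one neuron is a word $x\in\mathcal A=\{0,1\}^{T+1}$. Put $u(x)=(x(0),\dots,x(T-1))$. A raster is an element $\omega=(\omega_1,\dots,\omega_N)$ of $\mathcal A^N$. It determines the synaptic inputs and the empirical law
$$y_i(\omega)=\sum_jW_{ij}u(\omega_j)\in\mathbb R^T,\qquad \pi_\omega=\frac1N\sum_i\delta_{\omega_i}.$$
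Let $P(x|y)$ be the probability that an isolated neuron emits $x$ when the synaptic sum in (1) is replaced by $y(t)$. Given $W$, the law of the raster is
$$\mu(\omega)=\prod_iP(\omega_i\,|\,y_i(\omega)).\tag{2}$$

Once $x$ is fixed, so are the reset times. The potentials are then an invertible affine function of $z=(0,y)+\sigma B\in\mathbb R^{T+1}$. Hence $P(x|y)$ is the probability that $z$ belongs to a convex set $\mathcal C_x$, an affine image of an orthant.

**Remark.** For $\gamma>0$, conditioning on past spikes constrains the past noise, so the membrane potential is in general not conditionally Gaussian. We therefore work with (2) rather than with the explicit potential of [7].

### 2.2 The limit neuron

**Lemma 1.** *The function $\ell_x=\log P(x|\cdot)$ satisfies $-\sigma^{-2}\mathrm{Id}\le\nabla^2\ell_x\le0$. It extends holomorphically to $|\mathrm{Im}\,y|<\sigma$, where $|\ell_x(y)|\le C(1+|y|^2)$.*

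*Proof.* Let $z'$ be the last $T$ coordinates of $z$, conditioned on $z\in\mathcal C_x$. Then $\nabla^2\ell_x=\sigma^{-4}\mathrm{Cov}(z')-\sigma^{-2}\mathrm{Id}$. Reweighting a Gaussian law by a log-concave function does not increase its covariance [22]. Thus $\mathrm{Cov}(z')\le\sigma^2\mathrm{Id}$, which proves the first claim. For real $y,v$,
$$P(x|y+iv)=P(x|y)\,e^{|v|^2/2\sigma^2+iv\cdot\nabla\ell_x(y)}\;E\,e^{iv\cdot(z'-Ez')/\sigma^2}.$$
The last factor has modulus at most $1$ and real part at least $1-|v|^2/2\sigma^2$. Taking logarithms gives the second claim. ∎

**2.2.1 Self-consistency.** For a law $\pi$ on $\mathcal A$, put
$$\Sigma(\pi)=g^2\mathrm{Cov}_\pi(u),\qquad p_\pi(x)=\int P(x|\Sigma(\pi)^{1/2}h)\,\varphi(dh).$$
The number $p_\pi(x)$ is the measure of $\mathcal C_x$ under a Gaussian law with covariance at least $\sigma^2\mathrm{Id}$. It is therefore smooth in $\pi$ and bounded below. For fixed $\omega$, the $y_i(\omega)$ are independent with law $\mathcal N(0,\Sigma(\pi_\omega))$, so
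$$\bar\mu(\omega):=\mathbb E\mu(\omega)=\prod_ip_{\pi_\omega}(\omega_i).$$

The marginal of $p_\pi$ up to time $t$ depends only on the marginal of $\pi$ up to time $t-1$. By induction, there is a unique law $p$ with $p_p=p$. It has full support, so $\Sigma=\Sigma(p)$ is invertible. On $\mathcal A\times\mathbb R^T$ define
$$Q(x,dh)=P(x|\Sigma^{1/2}h)\varphi(dh),\qquad R=p\otimes\varphi,\qquad w=\frac{dQ}{dR},\qquad \iota=D(Q\|R).$$
Thus $\iota$ is the mutual information between the spike train $x$ of the limit neuron and its whitened input $h$.

**2.2.2 Two trials of the same network.** For two rasters, set
$$\varpi=\frac1N\sum_i\delta_{(\omega_i,\omega_i')},\qquad s(\omega,\omega')=\|\varpi-p\otimes p\|_{\ell^1}.$$

**Lemma 2.** *There are $c_0,C>0$ such that, for all $\xi\ge0$,*
$$\sum_{s(\omega,\omega')\ge \xi}\mathbb E[\mu(\omega)\mu(\omega')]\le Ce^{-c_0N\xi^2}.$$
*They can be chosen uniformly for $g\in(0,1]$.*

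*Proof.* The rows of $W$ are independent, so $\mathbb E[\mu(\omega)\mu(\omega')]=\prod_ip^{(2)}_\varpi(\omega_i,\omega'_i)$. Here $p^{(2)}_\varpi(x,x')=E[P(x|Y)P(x'|Y')]$, where $(Y,Y')$ is centered Gaussian with the covariance that $(gu(x),gu(x'))$ has under $\varpi$. As above, $p^{(2)}_\varpi$ is Lipschitz in $\varpi$ and bounded below, uniformly for bounded $g$. Moreover $p^{(2)}_{p\otimes p}=p\otimes p$.

The same product formula holds for rasters stopped at any time. Divide the formula at time $t+1$ by the one at time $t$. This shows that, under the averaged law and given both rasters up to time $t$, the $N$ pairs of symbols at time $t+1$ are independent. The law of each pair depends only on its own past and, in a Lipschitz way, on the marginal of $\varpi$ up to time $t$.

Let $s_t$ be the $\ell^1$ distance from this marginal to that of $p\otimes p$. Then $s_{t+1}\le Cs_t+\zeta_t$, where $\zeta_t$ is a finite sum of absolute values of averages of $N$ bounded, centered, conditionally independent variables. Hoeffding's inequality, applied to $s_0$ and to each $\zeta_t$, gives the result. ∎

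We shall write $\mathcal G=\{\omega:\|\pi_\omega-p\|_{\ell^1}\le\eta\}$, with a small fixed $\eta\le\frac12\min p$. Lemma 2 gives $\bar\mu(\mathcal G^c)\le Ce^{-c_0N\eta^2}$.

**Lemma 3.** *If $\psi(x,h)$ is continuous with polynomial growth, then, in probability,*
$$\frac1N\mu\Big(\sum_i\psi(\omega_i,\Sigma^{-1/2}y_i)\Big)\to Q(\psi).$$
*In particular $S(\mu)/N\to S(p)-\iota$.*

*Proof.* Consider the joint law of $(W,\omega)$. Given $\omega$, the $y_i$ are independent, and $y_i$ has the bounded density $P(\omega_i|y)/p_{\pi_\omega}(\omega_i)$ with respect to $\mathcal N(0,\Sigma(\pi_\omega))$. The empirical average thus has conditional variance $O(1/N)$. Its conditional mean is a continuous function of $\pi_\omega$, equal to $Q(\psi)$ at $p$. Since $\pi_\omega\to p$, the average converges in $L^1$. For the last claim, take $\psi=-\ell_x(\Sigma^{1/2}h)$ and use (2). ∎

### 2.3 Statistical models

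**2.3.1 The Jaynes model of order $k$.** Let $\mathcal P_k$ be the span of the functions of $\omega$ that depend on at most $k$ neurons, at arbitrary times. Let $\mu_k$ be the law of maximal entropy that agrees with $\mu$ on $\mathcal P_k$. Since $\mu>0$, we have $\log\mu_k\in\mathcal P_k$ [23], and
$$d_k:=D(\mu\|\mu_k)=S(\mu_k)-S(\mu).$$
This is the smallest error of any Gibbs distribution with potential in $\mathcal P_k$. In particular, $d_1$ is the multi-information of the $N$ spike trains.

In [7] the order of a monomial is its number of spikes. A monomial with $k$ spikes lies in $\mathcal P_k$, and $\mathcal P_k$ is spanned by monomials with at most $(T+1)k$ spikes. The estimate $\Theta(\log^2(1/\varepsilon))$ below therefore holds for both notions of order.

**2.3.2 Constraints with a tolerance.** For a signed measure $\lambda$ on $\mathcal A^N$ and $k\ge0$, set
$$\|\lambda\|_k=\sup\{\lambda(\Psi):\Psi\in\mathcal P_k,\ p^{\otimes N}(\Psi^2)\le1\}.$$
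Thus $\|\nu-\mu\|_k^2$ is the sum of the squared errors on all standardized correlations of at most $k$ neurons. Fix $\alpha\in(\frac12,1)$ and define
$$\tilde d_k=\max\{S(\nu):\|\nu-\mu\|_k^2\le N^\alpha\}-S(\mu)\ \ge\ d_k .$$
For comparison, correlations estimated from $N^{k-\alpha}$ trials have an expected total squared error $O(N^\alpha)$.

Expansion in a product orthonormal basis gives
$$\|\lambda\|_k^2=\sum_{\omega,\omega'}\lambda(\omega)\lambda(\omega')\Pi_k(\omega,\omega'),\qquad \Pi_k=\sum_{|A|\le k}\prod_{i\in A}e_i,\qquad e_i=\frac{\mathbf 1\{\omega_i=\omega_i'\}}{p(\omega_i)}-1 .$$
The $e_i$ are bounded and $|\sum_ie_i|\le CNs$. Newton's identities for the elementary symmetric polynomials, followed by Lemma 2, give
$$|\Pi_k|\le C_k(\sqrt N+Ns)^k,\qquad \mathbb E\|\mu\|_k^2\le C_kN^{k/2}.\tag{3}$$

## 3 The single-neuron problem

### 3.1 Definition and duality

For $k\ge2$, let $\mathcal F_k$ be the space of functions $\psi(x,h)=A_x(h)+B(h)$, where the $A_x$ are polynomials of degree at most $k-1$ and $B$ is a polynomial of degree at most $k$. For such a function, $\psi(\omega_i,\Sigma^{-1/2}y_i(\omega))$ belongs to $\mathcal P_k$.

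Let $\mathcal Q_k$ be the set of laws $q$ on $\mathcal A\times\mathbb R^T$ that have a finite $k$-th moment and agree with $Q$ on $\mathcal F_k$. Define
$$\iota_k=\inf_{q\in\mathcal Q_k}D(q\|R),\qquad \Delta_k=\iota-\iota_k .\tag{4}$$
Call a law $q$ *tame* if $dq/dQ$ lies between two positive constants and equals $1$ for large $|h|$.

**Lemma 4.** *The infimum in (4) can be restricted to tame laws, and*
$$\iota_k=\sup_{\psi\in\mathcal F_k}\big[Q(\psi)-\log R(e^\psi)\big].$$

*Proof.* Complete the constant function to a basis $(1,F)$ of $\mathcal F_k$, and put $v(\xi)=\inf\{D(q\|R):q\text{ tame},\ q(F)=\xi\}$. This function is convex and nonnegative. The basis is linearly independent on $\{|h|\le1\}$, so small bounded perturbations of $Q$ on that set reach all $\xi$ near $Q(F)$. Hence $v$ is finite near $Q(F)$ and equals its biconjugate there.

For $\psi=\lambda\cdot F$, the Gibbs inequality gives $v^*(\lambda)\le\log R(e^\psi)$. To obtain equality, take $q$ equal to $Q$ on $\{|h|>L\}$ and proportional to $e^\psi R$ on $\{|h|\le L\}$, and let $L\to\infty$. So $v(Q(F))$ equals the supremum in the statement. This supremum is at most $\iota_k$ by the Gibbs inequality, and $\iota_k\le v(Q(F))$. ∎

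### 3.2 Rate of convergence

**Proposition 1.** *There are $c,C>0$ such that, for all $k\ge2$,*
$$ce^{-C\sqrt k}\le\Delta_k\le Ce^{-c\sqrt k}.$$
*Moreover, every $q\in\mathcal Q_k$ satisfies*
$$D(q\|Q)\le D(q\|R)-\iota+Ce^{-c\sqrt k}.\tag{5}$$

*Proof. Upper bound.* We have
$$D(q\|Q)=D(q\|R)-\iota+(Q-q)(\log w).\tag{6}$$
Since $D(q\|Q)\ge0$, the upper bound follows from (5). To prove (5), fix $x$, put $\lambda=Q(x,\cdot)-q(x,\cdot)$, and bound $\int\ell_x(\Sigma^{1/2}h)\,d\lambda$. For bounded $k$ the quadratic growth of $\ell_x$ suffices, so assume $k\ge4T+6$.

Write $\ell_x(\Sigma^{1/2}h)=U(h)f(h)$, with $U=(1+\sum_jh_j^2)^{T+1}$. By Lemma 1, $f$ is holomorphic in a tube around $\mathbb R^T$ and bounded there by $C(1+|h|^2)^{-T}$. Shifting the contour gives $|\hat f(\xi)|\le Ce^{-c|\xi|}$. Also
$$\int Uf\,d\lambda=(2\pi)^{-T}\int\hat f(\xi)\chi(\xi)\,d\xi,\qquad \chi(\xi)=\int U(h)e^{i\xi\cdot h}\,d\lambda .$$
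The moments of $h$ under $q$ are Gaussian up to order $k$, so $|\chi|\le C$.

The measure $\lambda$ annihilates polynomials of degree less than $k$. Taylor's formula at order $n=k-2T-3$ therefore gives
$$|\chi(\xi)|\le\frac{|\xi|^n}{n!}\int U|h|^n\,d|\lambda|\le\frac{|\xi|^n(Ck)^{k/2}}{n!}.$$
This is at most $C2^{-k}$ for $|\xi|\le c'\sqrt k$, if $c'$ is small. Splitting the Fourier integral at this radius proves (5).

*Lower bound.* We use the variable $y=\Sigma^{1/2}h$ and the word $\mathbf 1$ that has a spike at every time. Each spike resets the potential, so
$$P(\mathbf 1|y)=\Phi\Big(\frac{I(-1)-\theta}\sigma\Big)\prod_{t=0}^{T-1}\Phi\Big(\frac{y(t)+I(t)-\theta}{\sigma}\Big).$$
Choose $\tau>0$ so small that the Lebesgue density of $Q(\mathbf 1,dy)$ is at least $ce^{-|y|^2/4\tau^2}$.

Let $H_n$ be the orthonormal Hermite polynomials of $\mathcal N(0,1)$. They satisfy Cramér's inequality $|H_n(v)|\le Ce^{v^2/4}$ on $\mathbb R$. They also satisfy $|H_n(v)|\le e^{\sqrt n|v|}$ on $\mathbb C$, by Taylor expansion from $H_n'=\sqrt nH_{n-1}$ and $|H_n(0)|\le1$. On $\{x=\mathbf 1\}$ define the signed measure
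$$\lambda_n(dy)=H_n(y(0)/\tau)\,\mathcal N(0,\tau^2\mathrm{Id})(dy).$$
Then $|d\lambda_n/dQ|\le C$, uniformly in $n$. For $n>k$ and $|t|\le1/C$, the law $Q+t\lambda_n$ belongs to $\mathcal Q_k$. Using (6) and bounding relative entropy by the $\chi^2$ divergence, we get
$$D(Q+t\lambda_n\|R)\le\iota+t\beta_n+C^2t^2 .$$
Here $\beta_n$ is the $n$-th Hermite coefficient of $f=\log F$, where now $F(v)=\Phi((\tau v+I(0)-\theta)/\sigma)$. The $\beta_n$ are bounded, so we may take $t$ to be a small fixed multiple of $-\beta_n$. This yields
$$\Delta_k\ge c\beta^2,\qquad\beta:=\sup_{n>k}|\beta_n| .$$

It remains to bound $\beta$ from below. Since $f''$ is bounded, $\sum n^2\beta_n^2<\infty$. Hence $\sum_{n>k}|\beta_n|\le\inf_{L\ge1}(L\beta+CL^{-1/2})\le C\beta^{1/3}$. The polynomial $f_k=\sum_{n\le k}\beta_nH_n$ thus satisfies $|f-f_k|\le C\beta^{1/3}$ on $[-1,1]$. It also satisfies $|f_k|\le Ce^{C\sqrt k}$ on any fixed compact subset of $\mathbb C$.

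The entire function $F$ has order two. It has a zero, since otherwise Hadamard's theorem would make it the exponential of a polynomial, contradicting its limits $0$ and $1$ on the real axis. Fix a loop based at $0$ that avoids the zeros and winds once around exactly one of them. Cover it by a finite chain of zero-free discs. Continuing $f$ along this loop adds a nonzero multiple of $2\pi i$. Since $f(0)$ and $f_k(0)$ are real, the continuation of $f-f_k$ has modulus at least $2\pi$ on returning to $0$.

Apply the two-constants theorem in the first disc, and the three-circles theorem along the chain. They bound this modulus by $C\beta^{\vartheta}e^{C\sqrt k}$, where $\vartheta>0$ depends only on the chain. Therefore $\beta\ge ce^{-C\sqrt k}$. ∎

### 3.3 The case $k=2$

Let $\hat h(x)=Q(h\,|\,x)$ be the best mean-square reconstruction of the input from the spike train. Its error covariance is
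$$\Lambda=\mathrm{Id}-\sum_xp(x)\hat h(x)\hat h(x)^{\top}.$$

**Proposition 2.** *One has $\iota_2=-\frac12\log\det\Lambda$. The infimum is attained by the law $q_*$ under which $x\sim p$ and, given $x$, $h\sim\mathcal N(\hat h(x),\Lambda)$.*

*Proof.* We have $q_*\in\mathcal Q_2$ and $\log(dq_*/dR)\in\mathcal F_2$. So $D(q\|R)=D(q\|q_*)+D(q_*\|R)$ for all $q\in\mathcal Q_2$. The last term equals $-\frac12\log\det\Lambda$. ∎

## 4 Finite order approximations

In this section, constants may also depend on $k$, $\varepsilon$ and the auxiliary objects $\psi$ and $q$, unless stated otherwise.

### 4.1 Correlations bound the entropy

**Proposition 3.** *Let $k\ge2$ and $\varepsilon>0$. W.h.p., every law $\nu$ with $\|\nu-\mu\|_k^2\le N^\alpha$ satisfies $S(\nu)\le N(S(p)-\iota_k+\varepsilon)$.*

*Proof.* Take $\psi\in\mathcal F_k$ nearly optimal in Lemma 4, with $R(e^\psi)<\infty$. For each $x$, the polynomial $\psi(x,h)-|h|^2/2$ has an integrable exponential. Its leading homogeneous part is therefore nowhere positive, and has even degree. Subtract from $\psi$ a small multiple of $|h|^{2\lfloor k/2\rfloor}$, and add a constant. We may then assume
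$$R(e^\psi)=1,\qquad Q(\psi)\ge\iota_k-\varepsilon,\qquad \psi\le C+(\tfrac12-c)|h|^2 .\tag{7}$$
Put $\Psi(\omega)=\sum_i\psi(\omega_i,\Sigma^{-1/2}y_i(\omega))\in\mathcal P_k$. W.h.p. the operator norm of $W$ is at most $3g$, and then $\Psi\le CN$ everywhere.

Changing the word of neuron $j$ changes each $y_i$ by $W_{ij}$ times a bounded vector, and changes $\Sigma(\pi_\omega)$ by $O(1/N)$. As functions of $W$, the increments of the terms $i\ne j$ of $\Psi$ are independent, with mean and variance $O(1/N)$. The increment of the term $j$ has a bounded second moment. The Efron–Stein inequality gives $\mathbb E\,\mathrm{Var}_{p^{\otimes N}}(\Psi)\le CN$. Since $\alpha<1$, Lemma 3 shows that w.h.p., uniformly in $\nu$,
$$\nu(\Psi)=\mu(\Psi)+o(N)=NQ(\psi)+o(N).$$

Similarly, $\|\pi_\omega-p\|_{\ell^2}^2$ belongs to $\mathcal P_2$ and has norm $O(1/N)$ in $L^2(p^{\otimes N})$. Its mean under $\nu$ therefore tends to $0$, as it does under $\mu$. So $\nu(\mathcal G^c)=o(1)$ and
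$$S(\nu)=NS(p)-D(\nu\|p^{\otimes N})+o(N).$$

For small $\eta$, (7) and dominated convergence give, for all $\omega\in\mathcal G$,
$$\mathbb Ee^{\Psi(\omega)}\le e^{\varepsilon N}\prod_i\varphi(e^{\psi(\omega_i,\cdot)}).$$
Thus $\mathbb E\,p^{\otimes N}(\mathbf 1_{\mathcal G}e^\Psi)\le e^{\varepsilon N}$. By the Markov and Gibbs inequalities, w.h.p.,
$$D(\nu\|p^{\otimes N})\ge\nu(\mathbf 1_{\mathcal G}\Psi)-\log(1+e^{2\varepsilon N})\ge N(\iota_k-3\varepsilon)-o(N).$$
Since $\varepsilon$ is arbitrary, the result follows. ∎

### 4.2 Raster laws with nearly the same correlations

Put $M=\varphi(|h|^6)+1$.

**Proposition 4.** *There is $\kappa>0$, depending only on the parameters and uniform for $g\in(0,1]$, with the following property. Let $m\ge2$, and let $q\in\mathcal Q_m$ be tame, with*
$$q(|h|^6)<M,\qquad D(q\|Q)<\kappa .$$
*For every $\varepsilon>0$ and $k\ge0$ there is a law $\nu$ on $\mathcal A^N$, depending on $W$, such that w.h.p.*
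$$S(\nu)\ge N\big(S(p)-D(q\|R)-3\varepsilon\big),\qquad \|\nu-\mu\|_k^2\le N^{(k+1-m)/2+\varepsilon}.$$

*Proof.* The constant $\kappa$ is chosen in Step 3, from constants that do not depend on it.

**Step 1: construction.** The function $\delta=dq/dR-w$ is bounded and compactly supported. Set
$$w^0_\pi(x,h)=\frac{P(x|\Sigma(\pi)^{1/2}h)}{p_\pi(x)},\qquad w^1_\pi=w^0_\pi+\delta .$$
Suppose $\|\pi-p\|_{\ell^1}\le\eta$, with $\eta$ small. For each $x$, both functions are then positive bounded probability densities with respect to $\varphi$, and $|\log w_\pi^a|\le C(1+|h|^2)$ for $a\in\{0,1\}$.

For $\omega\in\mathcal G$, the vectors $h_i=\Sigma(\pi_\omega)^{-1/2}y_i(\omega)$ are independent standard Gaussians. Write $w_i^a=w^a_{\pi_\omega}(\omega_i,h_i)$, so that $\mu(\omega)=\bar\mu(\omega)\prod_iw^0_i$. Put $q^0=Q$ and $q^1=q$, and let $\mathcal T^a(\omega)$ be the event
$$\sum_i|h_i|^6\le MN,\qquad\sum_i\log\frac{w^a_i}{w^0_i}\le\kappa N,\qquad\sum_i\log w^a_i\le N(D(q^a\|R)+\varepsilon).$$
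Define the nonnegative measures
$$\nu^a(\omega)=\mathbf 1_{\mathcal G}(\omega)\,\mathbf 1_{\mathcal T^a(\omega)}\,\bar\mu(\omega)\prod_iw^a_i .$$

Tilt the law of the $h_i$ by $\prod_iw_i^a$. They remain independent, and the summands defining $\mathcal T^a$ have bounded moments of all orders. For small $\eta$, the mean of each of the three sums lies below its threshold by at least $cN$. Moment inequalities for independent sums give, for every $L$ and uniformly in $\omega\in\mathcal G$,
$$\mathbb E\Big[\mathbf 1_{\mathcal T^a(\omega)^c}\prod_iw_i^a\Big]=O(N^{-L}).\tag{8}$$
In particular, $\mathbb E\sum_\omega|\mu(\omega)-\nu^0(\omega)|=O(N^{-L})$ for every $L$.

**Step 2: two rasters.** Fix $\omega,\omega'\in\mathcal G$ and let $s=s(\omega,\omega')$. Primes refer to $\omega'$. The pairs $(h_i,h'_i)$ are independent and Gaussian, with cross-covariance
$$r=\mathrm{Cov}_{\pi_\omega}(u)^{-1/2}\,\mathrm{Cov}_\varpi(u(x),u(x'))\,\mathrm{Cov}_{\pi_{\omega'}}(u)^{-1/2},\qquad\|r\|\le Cs .$$
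For $s\le s_0$, with $s_0$ small, let $\mathcal L_r$ be their density with respect to $\varphi\otimes\varphi$.

Let $\mathrm{He}_n(h)$ be the $n$-th Hermite tensor, and put $c^a_n(x)=\varphi(\mathrm{He}_n\,w^a_{\pi_\omega}(x,\cdot))$. Then $\sum_n|c_n^a(x)|^2/n!$ is the squared $L^2(\varphi)$ norm of $w^a_{\pi_\omega}(x,\cdot)$. Mehler's formula reads
$$K^{aa'}(x,x'):=\iint w^a_{\pi_\omega}(x,h)\,w^{a'}_{\pi_{\omega'}}(x',h')\,\mathcal L_r\,d\varphi\,d\varphi=\sum_{n\ge0}\frac{\langle c^a_n(x),r^{\otimes n}{c'}^{a'}_n(x')\rangle}{n!}.$$
The term $n=0$ equals $1$. Moreover,
$$\mathbb E[\mu(\omega)\mu(\omega')]=\bar\mu(\omega)\bar\mu(\omega')\prod_iK^{00}(\omega_i,\omega'_i).\tag{9}$$

Let $\Gamma_n$ be the $n$-th term of $K^{aa'}-K^{00}$. Because $q\in\mathcal Q_m$, we have $c^1_n=c_n^0$ for $n<m$, and $\sum_xp(x)(c^1_m-c^0_m)(x)=0$. So $\Gamma_n=0$ for $n<m$, and $\Gamma_m$ has mean zero under $p\otimes p$. Since $\Gamma_m=O(s^m)$, the definition of $s$ gives
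$$\sum_i\Gamma_m(\omega_i,\omega_i')=O(Ns^{m+1}).\tag{10}$$

**Step 3: pairs with large $s$.** We claim that, for $s\le s_0$,
$$\mathbb E[\nu^a(\omega)\nu^{a'}(\omega')]\le e^{C_1Ns^3}\,\mathbb E[\mu(\omega)\mu(\omega')].\tag{11}$$
Here $s_0$ and $C_1$ do not depend on $q,m,\varepsilon,\eta$ or $\kappa$, and they are uniform for $g\le1$.

Put $Z=\log\mathcal L_r(h,h')$. The Gaussian density formula gives
$$Z=h\cdot rh'+\tfrac12\big(\mathrm{tr}\,rr^\top-|r^\top h|^2-|rh'|^2\big)+O\big(s^3(1+|h|^2+|h'|^2)\big),$$
and hence
$$1+Z+\tfrac12Z^2=1+h\cdot rh'+\tfrac12\langle\mathrm{He}_2(h),r^{\otimes2}\mathrm{He}_2(h')\rangle+O\big(s^3(1+|h|^4+|h'|^4)\big).$$
For every real $Z$ we have $e^Z\le(1+Z+\frac12Z^2)e^{|Z|^3/6}$. On $\mathcal T^a(\omega)\cap\mathcal T^{a'}(\omega')$, the bound on sixth powers gives $\sum_i|Z(h_i,h'_i)|^3\le CNs^3$.

Apply these bounds, then drop the indicators and integrate. We obtain
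$$\mathbb E[\nu^a(\omega)\nu^{a'}(\omega')]\le\bar\mu(\omega)\bar\mu(\omega')\,e^{CNs^3}\prod_i\big(K^{00}+\Gamma_2+O(s^3)\big)(\omega_i,\omega'_i).$$
These estimates involve $q$ only through its moments of order at most four, which are bounded in terms of $M$. We have $K^{00}=1+O(s)$. If $m>2$, then $\Gamma_2=0$. If $m=2$, then (10) holds with a constant controlled by the same moments. Comparison with (9) proves (11).

Now set
$$s_1=\min\Big(s_0,\frac{c_0}{2C_1}\Big),\qquad\kappa=\frac{c_0s_1^2}4 .$$
By (11) and Lemma 2, the pairs with a given $\varpi$ and $s\le s_1$ contribute at most $Ce^{-c_0Ns^2/2}$ to $\sum\mathbb E[\nu^a(\omega)\nu^{a'}(\omega')]$. Since $\nu^a\le e^{\kappa N}\mu$, all pairs with $s>s_1$ together contribute at most $Ce^{-c_0Ns_1^2/2}$.

There are polynomially many values of $\varpi$. Put $s_N=A\sqrt{\log N/N}$, with a sufficiently large constant $A$. Then
$$\sum_{s>s_N}|\Pi_k|\;\mathbb E[\nu^a(\omega)\nu^{a'}(\omega')]=O(N^{-m}).\tag{12}$$

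**Step 4: pairs with $s\le s_N$.** Without the events $\mathcal T$, the expectation of $\nu^a(\omega)\nu^{a'}(\omega')$ would be $\bar\mu(\omega)\bar\mu(\omega')\prod_iK^{aa'}$. We first estimate the effect of these events.

The densities $w^a$ are bounded, and $\iint(\mathcal L_r-1)^2\,d\varphi\,d\varphi=O(s^2)$. So
$$\iint w^aw^{a'}\mathcal L_r^2\,d\varphi\,d\varphi\le2K^{aa'}-1+Cs^2\le(K^{aa'})^2e^{C's^2}.$$
Apply the Cauchy–Schwarz inequality under the product of the two tilted laws, and use (8). The relative effect of the events $\mathcal T$ is at most $Ce^{C'Ns_N^2}N^{-L/2}$. As $L$ is arbitrary, this is smaller than any power of $N$.

Next, $\log(K^{aa'}/K^{00})=\Gamma_m+O(s^{m+1})$. By (9) and (10),
$$\mathbb E[\nu^a(\omega)\nu^{a'}(\omega')]=\mathbb E[\mu(\omega)\mu(\omega')]\big(1+O(Ns_N^{m+1})\big).$$
The main terms cancel when we sum over $a,a'$ with signs $(-1)^{a+a'}$. With (3) and (12), this gives
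$$\mathbb E\|\nu^1-\nu^0\|_k^2\le C(Ns_N)^k\,Ns_N^{m+1}+O(N^{-m})\le C N^{(k+1-m)/2}(\log N)^{C}.\tag{13}$$

**Step 5: normalization.** By Step 1 and (3), $\|\nu^0-\mu\|_k$ is w.h.p. smaller than any fixed power of $N$. Let $\mathcal Z$ be the total mass of $\nu^1$. Estimate (13) with $k=0$ gives $|\mathcal Z-1|^2\le N^{(1-m)/2}(\log N)^C$ w.h.p. In particular, $\mathcal Z\ge\frac12$ w.h.p.

Put $\nu=\nu^1/\mathcal Z$, or $\nu=\mu$ if $\mathcal Z=0$. W.h.p.,
$$\|\nu-\mu\|_k\le2\|\nu^1-\mu\|_k+2|\mathcal Z-1|\,\|\mu\|_k .$$
The required bound follows from (3), (13) and Markov's inequality.

Finally, for small $\eta$ we have $\bar\mu\le e^{-N(S(p)-\varepsilon)}$ on $\mathcal G$. The last condition in $\mathcal T^1$ then gives
$$\nu(\omega)\le2\exp\big(-N(S(p)-D(q\|R)-2\varepsilon)\big)\quad\text{for all }\omega.$$
This proves the entropy bound. ∎

### 4.3 From approximate to exact constraints

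The coefficients of $\log\mu_k$ could be large, so a small error on the correlations might still matter. The next lemma shows that they are at most polynomial in $N$.

**Lemma 5.** *There is $b_0$, depending only on the parameters, such that for each $k\ge1$, w.h.p.,*
$$\max|\Psi|\le N^{b_0k}\,\mu(|\Psi|)\qquad\text{for all }\Psi\in\mathcal P_k .$$

*Proof.* Constants in this proof do not depend on $k$. Call $\omega$ *good* if
$$\max_i|y_i|^2\le C_2\log N,\qquad\max_j\Big|\sum_iW_{ij}\nabla\ell_{\omega_i}(y_i)\Big|\le\log N .$$

Under the joint law of $(W,\omega)$, condition on a raster $\omega\in\mathcal G$. The rows of $W$ are then independent. Row $i$ has a bounded density with respect to its original law, and this density depends only on $y_i$. Thus the $y_i$ are uniformly sub-Gaussian. By Lemma 1, the variables $\sqrt NW_{ij}\nabla\ell_{\omega_i}(y_i)$ are uniformly subexponential.

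Gaussian regression shows that the mean of $W_{ij}$ given $y_i$ is $O(|y_i|/N)$. Each sum over $i$ above therefore has mean $O(1)$. For large $C_2$, Bernstein's inequality and a union bound show that $\omega$ is good with probability $1-o(1)$. Hence, w.h.p., $\mu(\text{good})\ge\frac12$ and $\|W\|\le3g$. Assume both.

Let $\omega$ be good, and let $\omega'$ differ from it on a set $A$ of at most $k$ neurons. Then $\sum_i|y'_i-y_i|^2\le Ck$. The Hessian bound in Lemma 1 gives
$$\sum_i\big(\ell_{\omega_i}(y_i')-\ell_{\omega_i}(y_i)\big)\ge-Ck\log N .$$
Replacing $\ell_{\omega_i}$ by $\ell_{\omega'_i}$ for $i\in A$ costs at most $C\sum_{i\in A}(1+|y_i'|^2)\le Ck\log N$. Consequently,
$$\mu(\omega)\le N^{Ck}\mu(\omega').\tag{14}$$

Fix any raster $\xi$. Let $\omega^A$ agree with $\xi$ on $A$ and with $\omega$ elsewhere. For $\Psi\in\mathcal P_k$, the value $\Psi(\omega^A)$ is a multilinear polynomial of degree at most $k$ in the indicator vector of $A$. Möbius inversion gives
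$$\Psi(\xi)=\sum_{|B|\le k}\sum_{A\subset B}(-1)^{|B\setminus A|}\Psi(\omega^A).$$
This sum has at most $(2N+1)^k$ terms. Take absolute values, multiply by $\mu(\omega)$, and sum over good $\omega$. Each map $\omega\mapsto\omega^A$ is at most $|\mathcal A|^k$-to-one, so (14) yields
$$\tfrac12|\Psi(\xi)|\le(2N+1)^k|\mathcal A|^kN^{Ck}\mu(|\Psi|).\qquad∎$$

### 4.4 The error of the Jaynes models

**Theorem 1.** *Consider the network of Section 2.1, with arbitrary fixed parameters. Then $d_1/N\to\iota>0$ in probability. There is an integer $b$, depending only on the parameters, such that for every $k\ge2$ and $\varepsilon>0$, w.h.p.,*
$$\Delta_{bk}-\varepsilon\le\frac{d_k}N\le\Delta_k+\varepsilon .$$
*In particular, there are $c,C>0$, depending only on the parameters, such that for each $k\ge2$, w.h.p.,*
$$ce^{-C\sqrt k}\le\frac{d_k}N\le Ce^{-c\sqrt k}.$$
*The least $k$ for which $d_k\le\varepsilon N$ w.h.p. is therefore $\Theta(\log^2(1/\varepsilon))$ as $\varepsilon\to0$.*

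*Proof.* Let $\mu^i$ be the law of $\omega_i$ under $\mu$. By (3), the sum $\sum_i\chi^2(\mu^i\|p)=\|\mu\|_1^2-1$ has expectation $O(\sqrt N)$. Hence $N^{-1}\sum_iS(\mu^i)\to S(p)$, and Lemma 3 gives $d_1/N\to\iota$. Also $\iota\ge\Delta_2>0$ by Proposition 1.

The upper bound on $d_k$ follows from Proposition 3 and Lemma 3.

For the lower bound, choose $k_0\ge6$ so that the last term of (5) is less than $\kappa/2$ at all orders $m\ge k_0$. Let $m\ge k_0$ and $\varepsilon<\min(1,\kappa/2)$. Lemma 4 provides a tame $q\in\mathcal Q_m$ with $D(q\|R)\le\iota_m+\varepsilon$. It satisfies $q(|h|^6)=M-1$, and $D(q\|Q)<\kappa$ by (5). Proposition 4 and Lemma 3 give a law $\nu$ such that, w.h.p.,
$$S(\nu)-S(\mu)\ge N(\Delta_m-5\varepsilon),\qquad\|\nu-\mu\|_k^2\le N^{(k+1-m)/2+\varepsilon}.\tag{15}$$

Take an integer $b\ge\max(k_0,4b_0+4)$ and put $m=bk$. The function $\Psi=-\log\mu_k\in\mathcal P_k$ is nonnegative, and $\mu(\Psi)=S(\mu_k)\le N\log|\mathcal A|$. By the Gibbs inequality and Lemma 5,
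$$S(\nu)\le\nu(\Psi)\le S(\mu_k)+\|\nu-\mu\|_k\,N^{b_0k+1}\log|\mathcal A|=S(\mu_k)+o(N).$$
With (15), this proves the lower bound. The remaining claims follow from Proposition 1. ∎

**Theorem 2.** *Fix the tolerance exponent $\alpha\in(\frac12,1)$. Then $\tilde d_k/N\to\Delta_k$ in probability in each of the following cases:*

1. *the parameters are arbitrary and $k\ge k_0$, where $k_0$ depends only on them;*
2. *$k=2$ and $g\le g_0$, where $g_0>0$ depends only on the other parameters.*

*Proof.* Proposition 3 and Lemma 3 give the upper bound. In case 1, the lower bound is (15) with $m=k$ and $\varepsilon<\alpha-\frac12$.

For case 2, let $g\to0$. Lemma 1 gives $|\log w|\le Cg(1+|h|^2)$ and $\hat h=O(g)$. Hence $q_*(|h|^6)\to M-1$. By (6), every $q\in\mathcal Q_2$ satisfies $D(q\|Q)\le D(q\|R)-\iota+Cg$. Since $\kappa$ is uniform for $g\le1$, we can choose $g_0$ so that $q_*(|h|^6)<M$ and $Cg<\kappa/2$ whenever $g\le g_0$.

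Fix such a $g$. Take the measure equal to $q_*$ on $\{|h|\le L\}$ and to $Q$ outside. Correct its density on $\{|h|\le1\}$ to restore the integrals of $\mathcal F_2$, including the total mass. By linear independence, this correction can be chosen to tend to zero uniformly as $L\to\infty$.

For large $L$ we obtain tame laws $q_L\in\mathcal Q_2$, with $D(q_L\|R)\to\iota_2\le\iota$ and $q_L(|h|^6)\to q_*(|h|^6)$. They satisfy the hypotheses of Proposition 4. Applying it with $m=k=2$ gives the lower bound. ∎

## 5 Pairwise statistics of raster plots

### 5.1 Pairwise models and input reconstruction

The usual score of a pairwise model is the fraction $1-d_2/d_1$ of the multi-information that it captures [2, 8]. Here the model reproduces the complete joint law of each pair of spike trains. Theorem 1 and Proposition 2 give the following.

**Corollary 1.** *For all parameters there is $c>0$ such that, for each $\varepsilon>0$, w.h.p.,*
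$$\frac{-\frac12\log\det\Lambda}{\iota}-\varepsilon\ \le\ 1-\frac{d_2}{d_1}\ \le\ 1-c .$$

**Interpretation.** The numerator is the standard lower bound on information obtained by reconstructing a Gaussian stimulus and treating the error as Gaussian [12]. The denominator is the true information. So, in these networks, a pairwise model describes the whole population well whenever that bound is nearly tight for a single neuron.

### 5.2 Sparse firing

Let $\rho_t=p(x(t+1)=1)$ be the limiting firing probabilities, for $0\le t<T$, and let $S(\rho)$ be the binary entropy. Put
$$J(\rho)=\frac{\Phi'(\Phi^{-1}(\rho))^2}{2\rho(1-\rho)S(\rho)} .$$

**Corollary 2.** *Suppose $\gamma=0$. For all $T,g,\sigma$, all currents and each $\varepsilon>0$, w.h.p.,*
$$1-\frac{d_2}{d_1}\ge\min_{0\le t<T}J(\rho_t)-\varepsilon .$$
*Moreover $\inf_{(0,1)}J>0$, $J(\frac12)=1/(\pi\log2)\approx0.46$, and $J(\rho)\to1$ as $\rho\to0$.*

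*Proof.* By induction on time, $\Sigma$ is diagonal. Under $Q$, the pairs $(h(t),x(t+1))$ are independent of each other and of $x(0)$. The squared correlation between $h(t)$ and the potential $V(t+1)$ is $v_t=\Sigma_{tt}/(\Sigma_{tt}+\sigma^2)$. Hence $\Lambda$ is diagonal, with
$$1-\Lambda_{tt}=v_t\,\frac{\Phi'(\Phi^{-1}(\rho_t))^2}{\rho_t(1-\rho_t)} .$$
It follows that $\iota_2\ge\sum_tv_tJ(\rho_t)S(\rho_t)$.

By the Gaussian logarithmic Sobolev inequality [24], the Ornstein–Uhlenbeck kernel with squared correlation $v_t$ multiplies relative entropy with respect to the standard Gaussian law by at most $v_t$. Apply this to the law of the standardized $V(t+1)$ given $x(t+1)$, whose mean relative entropy is $S(\rho_t)$. We get $\iota\le\sum_tv_tS(\rho_t)$, and Corollary 1 gives the bound.

As $\rho\to0$, we have $\Phi'(\Phi^{-1}(\rho))^2\sim2\rho^2\log(1/\rho)$ and $S(\rho)\sim\rho\log(1/\rho)$. Thus $J\to1$. Since $J$ is also positive, continuous and symmetric about $\frac12$, its infimum is positive. ∎

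Here $N\to\infty$ before $\rho\to0$, so the number of spikes per time bin is infinite in the limit. This is the opposite of the perturbative regime of [8].

## 6 Discussion and conclusion

For balanced Gaussian networks observed over a fixed window, the error of the Jaynes hierarchy is controlled from both sides by a problem about one neuron and its input. Every fixed order leaves an error proportional to $N$. Still, the order needed for a given accuracy per neuron does not grow with $N$. Three questions remain open.

### 6.1 The exact limit

For exact constraints we have only placed $d_k/N$ asymptotically between $\Delta_{bk}$ and $\Delta_k$. We have not proved that it converges. For small $k$ at strong coupling, we do not know whether $\Delta_k$ is the limit even with a tolerance.

### 6.2 The permanent regime

Our results allow transients and time-dependent stimuli. Except in Corollary 2, the constants depend on $T$. The stationary setting of [7], where time tends to infinity before $N$, is not covered. It would require estimates that are uniform in time.

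### 6.3 Heterogeneous networks

The zero row sums give the neurons a common limit law. Without them, each neuron receives a frozen random bias, and the single-neuron problem should be conditioned on that bias. We have not carried out this extension.
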